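\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[An ATABP method for linear feasibility problems]
{An adaptive threshold average block projection method for linear feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy randomized average block projection (GRABP) method of Zhu, Lei and Xie solves a consistent system $Ax\le b$ whose rows are split into $t$ blocks. It halves the error in $O(Q)$ passes over $A$, where $Q$ is a condition number that is quadratic in the Hoffman constant. Known acceleration techniques lower this to about $1+\sqrt{Q/t}$ passes. Both bounds rest on row weights that are fixed in advance. We propose an \emph{adaptive threshold average block projection} (ATABP) method that needs $1+\sqrt{\kappa/t}$ passes, up to logarithmic factors, where $\kappa\le2Q$ is the error bound constant obtained when the best weights are chosen anew at every point. The method uses linear memory and needs no estimate of $\kappa$. We exhibit systems on which its bound is polylogarithmic while the earlier bounds are polynomial under every scaling of the rows. A lower bound for a broad class of projection methods matches the new bound up to logarithmic factors.
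\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model and Notation}
Let $A\in\R^{m\times n}$ have nonzero rows and let $b\in\R^m$. The task is to approach the set $S$ of solutions of
\begin{equation}\label{lf}
Ax\le b,
\end{equation}
which is assumed to be nonempty. The error of a point is $d(x)=\|x-P_S(x)\|_2$, where $P_S$ is the orthogonal projection onto $S$. We write $[m]=\{1,\dots,m\}$, and $(\cdot)_+$ is the entrywise positive part. By Hoffman's theorem \cite{Hof}, there is a least constant $L$ such that
\begin{equation}\label{hoffman}
d(x)\le L\|(Ax-b)_+\|_2\qquad\text{for all }x\in\R^n.
\end{equation}
For a positive diagonal matrix $D$, let $L_D$ be the same constant for $DAx\le Db$. The normalized rows and residuals are
$$
a_l=\frac{A_{l,:}^\top}{\|A_{l,:}\|_2},\qquad r_l(x)=\frac{A_{l,:}x-b_l}{\|A_{l,:}\|_2},\qquad l\in[m],
$$
and $L_\infty$ is the least constant with $d(x)\le L_\infty\|(r(x))_+\|_\infty$ for all $x$. Note that
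\begin{equation}\label{valid}
r_l(x)\le a_l^\top(x-\bar x)\qquad\text{for all }\bar x\in S.
\end{equation}

An arbitrary partition $\{\I_1,\dots,\I_t\}$ of $[m]$ into nonempty blocks is fixed, and $B_i$ is the matrix with rows $a_l^\top$, $l\in\I_i$. A \emph{block product} is a multiplication of a vector by some $A_{\I_i,:}$ or by its transpose, and a \emph{pass} is $t$ block products. We take the row norms as known, so a product with $B_i$ or $B_i^\top$ is a block product. Arithmetic is exact, and $\widetilde O$ hides logarithmic factors.

\subsection{The GRABP method}
Leventhal and Lewis \cite{LL} showed that projecting onto randomly chosen half-spaces of \eqref{lf} converges linearly. Zhu, Lei and Xie \cite{ZLX} joined this scheme with the greedy criterion of Bai and Wu \cite{BW} and the averaged blocks of Necoara \cite{Nec}. Their GRABP method evaluates the whole residual, draws a block whose relative residual reaches a threshold, and moves along an average of the projections onto the half-spaces of that block. For the best of their constant or adaptive stepsizes, their main results \cite[Theorems 3.2 and 3.3]{ZLX} read
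\begin{equation}\label{grabp}
\E[d(x^k)^2]\le\Big(1-\frac1Q\Big)^kd(x^0)^2,\qquad
Q=\zeta L^2\|A\|_F^2,\qquad
\zeta=\max_{i\in[t]}\frac{\|A_{\I_i,:}\|_2^2}{\|A_{\I_i,:}\|_F^2}.
\end{equation}
Halving the error thus takes $O(tQ)$ block products. Later block projection methods, such as those in \cite{ZHN,ZCWZ}, also depend quadratically on an error bound constant.

\subsection{Accelerated methods}\label{sec:acc}
Better bounds follow when general accelerated methods are restarted with the help of an error bound. We state them in block products per halving and omit logarithmic factors.

The restarted fast gradient method of Necoara, Nesterov and Glineur \cite{NNG}, applied to $\|(Ax-b)_+\|_2^2$, costs $tL\|A\|_2$. Accelerated finite-sum methods \cite{LZ,Kat,KHR} cost $t+\sqrt{tQ}$. Nonuniform coordinate sampling \cite{AQRY} inside a proximal point loop refines this to $t+L\sum_i\|A_{\I_i,:}\|_2$. Smoothing the largest violation \cite{Nes,SP} costs $tL_\infty$. The matrix game algorithms of Karmarkar, O'Carroll and Sidford reduce the last bound to $tL_\infty^{2/3}$ by storing a low-rank model of the matrix; see \cite{KOS} and the references there.

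\subsection{The choice of weights}
Each bound above measures the residual in one norm chosen in advance. An average projection step has more freedom. For $\I\subseteq[m]$, define
$$
\W(\I)=\Big\{w\in\R^{\I}\ \Big|\ w\ge0,\ \sum_{l\in\I}w_la_la_l^\top\preceq I\Big\},\qquad
\rho_{\I}(x)=\max_{w\in\W(\I)}\sum_{l\in\I}w_l(r_l(x))_+^2 .
$$
Every $w\in\W(\I)$ has entries at most $1$. By \eqref{valid}, the step $x-\sum_lw_l(r_l(x))_+a_l$ lowers $d(x)^2$ by at least $\sum_lw_l(r_l(x))_+^2$. Hence $\rho_\I(x)$ is the progress guaranteed by the best weights at $x$. Put
\begin{equation}\label{prob}
p_i=\frac12\left(\frac1t+\frac{\|A_{\I_i,:}\|_F^2}{\|A\|_F^2}\right),\qquad
\rho(x)=\sum_{i=1}^tp_i\,\rho_{\I_i}(x),
\end{equation}
and let $\kappa$ and $\kappa_*$ be the least constants such that
\begin{equation}\label{kappa}
d(x)^2\le\kappa\,\rho(x)\quad\text{and}\quad d(x)^2\le\kappa_*\,\rho_{[m]}(x)\qquad\text{for all }x\in\R^n.
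\end{equation}
Thus $\kappa_*$ is the value of $\kappa$ for $t=1$.

The closest earlier work on reweighting concerns linear equations. Jambulapati et al.\ \cite{JLM} compute a nearly optimal fixed scaling of the rows with $\widetilde O(\kappa_{\rm opt}^{3/2})$ passes, where $\kappa_{\rm opt}$ is the best attainable condition number of the normal equations. Kelner et al.\ \cite{KLL} choose new weights at each iterate of a sparse recovery method. Their idea carries over to \eqref{lf}. The maximum defining $\rho_\I(x)$ is a packing semidefinite program, which can be solved within a constant factor in nearly linear time \cite{ALO}, and this gives an unaccelerated method with $O(\kappa)$ steps per halving.

Acceleration is harder because $\rho$ is not smooth. Norms of this kind have good smooth approximations \cite{JN}, but their gradients are again given by semidefinite programs. Constant-factor solutions of those programs are too inaccurate for the usual accelerated analysis.

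\subsection{Our contribution}
We give an \emph{adaptive threshold average block projection} (ATABP) method. Under the hypotheses of \cite{ZLX}, it finds a point with $d(x)\le\varepsilon d(x^0)$ in an expected number
$$
\widetilde O\big((t+\sqrt{t\kappa})\log(1/\varepsilon)\big)
$$
of block products (Theorem \ref{thm:main}), where
\begin{equation}\label{compare}
1\le\kappa\le2\min\{Q,\ t\kappa_*\},\qquad
\kappa_*\le\min\Big\{Q,\ L_\infty^2,\ \inf_DL_D^2\|DA\|_2^2\Big\}.
\end{equation}
Up to logarithmic factors, a single method therefore attains $t+\sqrt{tQ}$, $tL_\infty$, and $tL_D\|DA\|_2$ for the best row scaling $D$, which it never computes. To our knowledge, even the last of these bounds is new for linear inequalities. The full bound can be smaller by a polynomial factor than all the bounds of Section \ref{sec:acc}, under every scaling of the rows.

The new ingredient is a greedy rule in which every row has its own threshold. Within a cycle of the method, thresholds only increase. Each increase lowers a potential function by enough to pay for the change it causes in the search direction (Lemma \ref{lem:energy}). For this reason crude random estimates suffice for acceleration.

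The other ingredients are borrowed. The outer iteration combines extrapolation in the style of Lan and Zhou \cite{LZ} with the random snapshots of Kovalev, Horv\'ath and Richt\'arik \cite{KHR}. The gradual growth of weights is familiar from packing solvers \cite{ALO}. The trace potential in Lemma \ref{lem:regular} comes from filtering algorithms in robust statistics \cite{DHL,DKK}.

\subsection{Organization}
Section \ref{sec:method} describes the ATABP method, and Section \ref{sec:conv} proves its convergence. Section \ref{sec:ex} contains examples and a lower bound. Section \ref{sec:end} lists what remains open.

\section{The adaptive threshold average block projection method}\label{sec:method}

The method works in cycles. A cycle of length $N$ uses the parameters
\begin{equation}\label{param}
q=\lceil\log_2(16m^3N)\rceil,\qquad\alpha=2^{-12}q^{-3}.
\end{equation}
In particular $q\ge4+\log_2m$. During a cycle, each block $\I$ has a \emph{state} $(R,\tau,\gamma)$. It consists of accumulated residuals $R_l\ge0$ and thresholds $\tau_l\ge0$ for $l\in\I$, and of a number $\gamma\ge0$. The state determines
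\begin{equation}\label{zuM}
z_l=\frac{R_l^2}{\tau_l},\qquad u_l=z_l^{q-1}R_l,\qquad M=\sum_{l\in\I}z_l^q\,a_la_l^\top,
\end{equation}
with $z_l=0$ when $R_l=0$. These quantities always refer to the current state, and $M$ is only applied to vectors, never formed. A superscript $(i)$ refers to block $\I_i$.

Algorithm \ref{alg:update} moves the state of one block to a new residual. Algorithm \ref{alg:cycle} is one cycle, and Algorithm \ref{alg:main} is the complete method.

\begin{algorithm}[ht]
\caption{(Threshold update of a block $\I$)}\label{alg:update}
\raggedright
\textbf{Input:} a state $(R,\tau,\gamma)$ and a target $\hat R\in\R^\I$ with $\hat R\ge0$.
\begin{enumerate}
\item[1:] Set $y=0$ and $\tau_l\leftarrow\max\{\tau_l,\|\hat R\|_\infty^2/(2m)\}$ for all $l$.
\item[2:] Perform $q^2$ rounds, each consisting of (a) and (b).
\begin{enumerate}
\item[(a)] For all $l$, set
$$R_l\leftarrow\min\Big\{\hat R_l,\ 2^{1/(2q)}\max\big\{R_l,\sqrt{\tau_l/2}\big\}\Big\},$$
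and then $y_l\leftarrow\max\{y_l,u_l\}$.
\item[(b)] Perform the following \emph{probe} $7q$ times. Draw a standard Gaussian vector $\xi\in\R^n$ and put $h=M^q\xi$. If $h^\top Mh>\|h\|_2^2$, scale $h$ to unit length and set
$$\tau_l\leftarrow\tau_l+c\,(a_l^\top h)^2\ \text{ for all }l,\qquad\gamma\leftarrow\gamma+c,$$
where $c>0$ is chosen so that afterwards $\frac12\le h^\top Mh\le1$.
\end{enumerate}
\item[3:] Set $\gamma\leftarrow\gamma+\sum_l(R_l^2-\tau_l)_+$, and then $\tau_l\leftarrow\max\{\tau_l,R_l^2\}$ for all $l$.
\end{enumerate}
\textbf{Output:} the vector $y$ and the new state.
\end{algorithm}

\begin{algorithm}[ht]
\caption{(One cycle)}\label{alg:cycle}
\raggedright
\textbf{Input:} $x^{\rm in}\in\R^n$ and an integer $N\ge1$.
\begin{enumerate}
\item[1:] Define $q,\alpha$ by \eqref{param}. Set $v=x^{\rm in}$, $s=g=0$, $j=0$, and set all states to zero.

\textbf{while $j<N$ do} Steps 2--4
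\item[2:] Put $x=v-\alpha g$ and $\tilde x=(s+x)/(j+1)$. The target of row $l$ is $\hat R_l=(j+1)(r_l(\tilde x))_+$. It is evaluated only when needed.
\item[3:] Draw $i\in[t]$ with probability $p_i$. Apply Algorithm \ref{alg:update} to a copy of the state of block $i$, obtaining $y^{(i)}$. With $u^{(i)}$ taken from the stored state, set
$$v\leftarrow x-\alpha B_i^\top\big(y^{(i)}-u^{(i)}\big).$$
\item[4:] Independently, with probability $1/t$, take a \emph{snapshot}: apply Algorithm \ref{alg:update} to the other blocks as well, store the new states of all $t$ blocks, and set
$$s\leftarrow s+x,\qquad j\leftarrow j+1,\qquad g\leftarrow\sum_{i=1}^tp_iB_i^\top u^{(i)}.$$
\end{enumerate}
\textbf{Output:} $x^{\rm out}=s/N$ and $U=2N^{-2}\sum_ip_i\gamma^{(i)}$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{(The ATABP method)}\label{alg:main}
\raggedright
\textbf{Input:} $A$, $b$, the partition, $x^0\in\R^n$ and an integer $K$.
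\begin{enumerate}
\item[1:] Set $U_0=\|(r(x^0))_+\|_2^2$ and $k=0$.

\textbf{while $k<K$ and $U_k>0$ do} Steps 2--3
\item[2:] Run Algorithm \ref{alg:cycle} from $x^k$ with $N=1,2,4,\dots$, until it returns $U\le U_k/2$.
\item[3:] Set $x^{k+1}=x^{\rm out}$, $U_{k+1}=U$ and $k\leftarrow k+1$.
\end{enumerate}
\textbf{Output:} $x^k$.
\end{algorithm}

\begin{remark}
The vector $\sum_lu_la_l$ is a combination of projection directions with weights $z_l^{q-1}$. A row with $R_l^2\le\tau_l/2$ has weight at most $2^{1-q}$ and is in effect left out. Thus \eqref{zuM} is a soft form of the greedy criterion. A probe looks for a direction in which the selected rows together are too heavy, and it raises the thresholds of the rows aligned with that direction.
\end{remark}

Three points about the implementation need to be checked.

\medskip
\noindent\textbf{Reaching the target.}
A state stays zero until its first nonzero target. From then on all its thresholds are positive, so \eqref{zuM} is well defined. After the first execution of Step 2(a) in a call of Algorithm \ref{alg:update},
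$$\hat R_l\ge R_l\ge\min\{\hat R_l,\sqrt{\tau_l/2}\}\ge\hat R_l/(2\sqrt m).$$
Every later execution multiplies $R_l$ by at least $2^{1/(2q)}$ or sets it to $\hat R_l$. Since $(q^2-1)/(2q)\ge1+\frac12\log_2m$, the call ends with
\begin{equation}\label{reach}
R=\hat R,\qquad y\ge0,\qquad y_l=0\ \text{ whenever }\hat R_l=0 .
\end{equation}

\medskip
\noindent\textbf{The choice of $c$.}
Let $\varphi(c)$ be the value of $h^\top Mh$ after the increase, and let $\tau_{\min}$ be the least threshold before it. The function $\varphi$ is decreasing, $\varphi(0)>1$, and $|\varphi'|\le q\varphi/\tau_{\min}$. Since $R_l^2\le2m\tau_{\min}$, we also have
$$\varphi(c)\le c^{-1}\sum_lz_l^{q-1}R_l^2\le c^{-1}m(2m)^q\tau_{\min}.$$
The admissible values of $c$ therefore form an interval of length at least $\tau_{\min}(\ln2)/q$ inside $[0,(2m)^{q+1}\tau_{\min}]$. Bisection finds one in $O(q^2)$ steps, with no further block products.

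\medskip
\noindent\textbf{The cost of a cycle.}
A probe takes $O(q)$ block products, so a call of Algorithm \ref{alg:update} takes $O(q^4)$. Its remaining work is $(n+|\I|)q^{O(1)}$. A cycle has $N$ snapshots and, in expectation, $tN$ iterations. Its expected cost is therefore $O(tNq^4)$ block products. Apart from the input, $O(m+n)$ numbers are stored.

\section{Convergence analysis}\label{sec:conv}

We begin by relating the constants in \eqref{kappa} to Hoffman's bound.

\begin{lemma}\label{lem:compare}
The inequalities \eqref{compare} hold.
\end{lemma}
\begin{proof}
By \eqref{valid}, $\sum_lw_l(r_l(x))_+^2\le\sum_lw_l(a_l^\top(x-P_S(x)))^2\le d(x)^2$ for $w\in\W(\I)$. Hence $\rho\le d^2$, and $\kappa\ge1$ because $S\ne\R^n$.

The weights $w_l=\|A_{l,:}\|_2^2/(\zeta\|A_{\I_i,:}\|_F^2)$ belong to $\W(\I_i)$. With \eqref{prob} and \eqref{hoffman}, this gives
$$\rho(x)\ge\frac{\|(Ax-b)_+\|_2^2}{2\zeta\|A\|_F^2}\ge\frac{d(x)^2}{2Q}.$$
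The restriction of $w\in\W([m])$ to $\I_i$ lies in $\W(\I_i)$. Thus $\rho_{[m]}\le\sum_i\rho_{\I_i}\le2t\rho$, and $\kappa\le2t\kappa_*$.

Unit coordinate vectors lie in $\W([m])$, so $\kappa_*\le L_\infty^2$. The weights $w_l=D_{ll}^2\|A_{l,:}\|_2^2/\|DA\|_2^2$ give $\kappa_*\le L_D^2\|DA\|_2^2$. For $D=I$ this is at most $Q$, since $\|A\|_2^2\le\sum_i\|A_{\I_i,:}\|_2^2\le\zeta\|A\|_F^2$.
\end{proof}

The next three lemmas concern a single block $\I$, whose normalized matrix is denoted by $B$. The first shows that $\gamma$ bounds the residual for all admissible weights at once.

\begin{lemma}\label{lem:cert}
After any sequence of calls of Algorithm \ref{alg:update} that starts from the zero state,
$$\sum_{l\in\I}w_lR_l^2\le2\gamma\qquad\text{for all }w\in\W(\I).$$
\end{lemma}
\begin{proof}
Let $Y$ be the sum of the matrices $c\,hh^\top$ over all increases in Step 2(b) and of the matrices $(R_l^2-\tau_l)_+a_la_l^\top$ over all increases in Step 3. Then $Y\succeq0$ and $\tr Y=\gamma$. Let $\mu$ be the largest entry of all targets so far. Every step preserves the inequalities
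$$\tau_l\le\frac{\mu^2}{2m}+a_l^\top Ya_l,\qquad l\in\I.$$
By \eqref{reach} and Step 3, each call ends with $\tau_l\ge R_l^2=\hat R_l^2$. Thresholds never decrease, so $\mu^2\le\max_l\tau_l\le\mu^2/2+\gamma$, that is, $\mu^2\le2\gamma$. For $w\in\W(\I)$ we have $\sum_lw_l\le m$, and hence
$$\sum_lw_lR_l^2\le\sum_lw_l\tau_l\le\frac{\mu^2}2+\tr\Big(Y\sum_lw_la_la_l^\top\Big)\le2\gamma.\qedhere$$
\end{proof}

We say that a call of Algorithm \ref{alg:update} is \emph{regular} if $\|M\|_2\le128$ at its start and at the end of each of its rounds. Raising thresholds can only decrease $M$ in the semidefinite order. In particular, a regular call also ends with $\|M\|_2\le128$.

If Step 2(a) changes $z$ to $z'$, then $z_l'\le2^{1/q}\max\{z_l,\frac12\}$, and so $\max\{z_l,z_l'\}^q\le2z_l^q+2^{1-q}$. Since $2^q\ge m$, it follows that
\begin{equation}\label{growth}
\Big\|\sum_l\max\{z_l,z_l'\}^qa_la_l^\top\Big\|_2\le258\qquad\text{if $\|M\|_2\le128$ before Step 2(a)}.
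\end{equation}

\begin{lemma}\label{lem:regular}
A call that starts with $\|M\|_2\le128$ is regular with probability at least $1-m2^{-q-1}$, whatever its target.
\end{lemma}
\begin{proof}
Put $\nu=2q+1$. Consider one probe, which changes $z,M$ to $z',M'$, and let $h=M^q\xi$ be the vector before scaling. Whether or not the thresholds are raised, we have $z'\le z$, $0\preceq M'\preceq M$ and $h^\top M'h\le\|h\|_2^2$.

Let $e_j$ be orthonormal eigenvectors of $M'$ with eigenvalues $\lambda_j$. By Jensen's inequality, $e_j^\top M^{2q}e_j\ge(e_j^\top Me_j)^{2q}\ge\lambda_j^{2q}$. Therefore
$$\tr\big((M')^{\nu}\big)\le\tr(M^{2q}M')=\sum_l(z_l')^q\sigma_l^2,\qquad\text{where }\sigma_l^2=a_l^\top M^{2q}a_l .$$
The variable $a_l^\top h$ is a centered Gaussian with variance $\sigma_l^2$. Hence the event $\mathcal B_l=\{16(a_l^\top h)^2<\sigma_l^2\}$ has probability at most $\frac14$. Splitting the sum according to these events gives
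$$\tr\big((M')^\nu\big)\le16\,h^\top M'h+\sum_lz_l^q\sigma_l^2\mathbf 1_{\mathcal B_l}\le16\|h\|_2^2+\sum_lz_l^q\sigma_l^2\mathbf 1_{\mathcal B_l}.$$
The right-hand side has expectation at most $16\tr(M^{2q})+\frac14\tr(M^\nu)$. Now $16\lambda^{2q}\le\frac14\lambda^\nu+\frac14\cdot64^\nu$ for $\lambda\ge0$, and $M$ has at most $m$ nonzero eigenvalues. Thus
\begin{equation}\label{probe}
\E\tr\big((M')^\nu\big)\le\tfrac12\tr(M^\nu)+\tfrac m4\,64^\nu .
\end{equation}

Suppose that a round starts with $\|M\|_2\le128$. By \eqref{growth}, $\tr(M^\nu)\le m\,512^\nu$ after Step 2(a). Applying \eqref{probe} $7q$ times and using $q\ge4$, we find that at the end of the round
$$\E\tr(M^\nu)\le\big(2^{3\nu-7q}+\tfrac12\big)m\,64^\nu\le m\,64^\nu .$$
By Markov's inequality, the round ends with $\|M\|_2>128$ with probability at most $m2^{-2q-1}$. There are $q^2\le2^q$ rounds, and the claim follows.
\end{proof}

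Define the potential of a state by
$$
H=\Psi+\frac\gamma{16},\qquad\Psi=\sum_l\psi_l,\qquad\psi_l=\frac{u_lR_l}{2q}=\frac{R_l^{2q}\tau_l^{1-q}}{2q},
$$
with $\psi_l=0$ when $R_l=0$. Its derivatives are
\begin{equation}\label{deriv}
\frac{\partial\psi_l}{\partial R_l}=u_l,\qquad
\frac{\partial^2\psi_l}{\partial R_l^2}=(2q-1)z_l^{q-1},\qquad
\frac{\partial\psi_l}{\partial\tau_l}=-\frac{q-1}{2q}z_l^q\le-\frac{z_l^q}4 .
\end{equation}
The following inequality takes the place of smoothness in the accelerated analysis.

\begin{lemma}\label{lem:energy}
Consider a regular call with target $\hat R$ and output $y$. Let $R,u,H$ belong to the initial state, and let $\hat H$ be the potential of the final state. Then
$$\hat H-H\le\langle y,\hat R-R\rangle-\frac\alpha2\|B^\top(y-u)\|_2^2 .$$
\end{lemma}
\begin{proof}
Divide the call into $2q^2+2$ \emph{moves}: Step 1, each execution of Step 2(a), each execution of Step 2(b) with all its probes, and Step 3. Within the discussion of one move, unprimed and primed letters denote the values before and after it. Put
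$$\omega_l=\max\{z_l,z_l'\}^{q-1},\qquad\delta_l=\frac{(u_l'-u_l)^2}{\omega_l}.$$
If $\omega_l=0$, then $R_l=R_l'=0$ and we put $\delta_l=0$.

First let the move be Step 2(a). The thresholds and $\gamma$ are fixed. Regard $u_l$ as a function $f$ of $R_l$. By \eqref{deriv}, $f$ is nondecreasing and its derivative $\dot f$ is at most $2q\omega_l$ between $R_l$ and $R_l'$. For either order of these two points,
$$
u_l'(R_l'-R_l)-(\psi_l'-\psi_l)=\int_{R_l}^{R_l'}(u_l'-f)\ \ge\ \frac1{2q\omega_l}\int_{R_l}^{R_l'}(u_l'-f)\,\dot f=\frac{\delta_l}{4q}.
$$
Summing over $l$, we obtain
\begin{equation}\label{movea}
H'-H\le\langle u',R'-R\rangle-\frac1{4q}\sum_l\delta_l .
\end{equation}

In every other move, $R$ is fixed and the thresholds increase. Then $0\le u_l-u_l'\le u_l=\omega_lR_l$, and so
$$\Psi-\Psi'=\frac1{2q}\sum_lR_l(u_l-u_l')\ge\frac1{2q}\sum_l\delta_l .$$
We also have $\Psi-\Psi'\ge(\gamma'-\gamma)/8$. In Step 1 this is clear, as $\gamma$ does not change. In a probe, \eqref{deriv} shows that the derivative of $\Psi$ with respect to $c$ is at most $-\frac14h^\top Mh$, which is at most $-\frac18$ throughout the increase. In Step 3, $z_l\ge1$ while $\tau_l$ is raised, so $\partial\psi_l/\partial\tau_l\le-\frac14$. Averaging the two lower bounds on $\Psi-\Psi'$ gives
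\begin{equation}\label{moveb}
H'-H\le-\frac1{4q}\sum_l\delta_l .
\end{equation}

Let $V_l$ and $\Omega_l$ be the sums of $\delta_l$ and $\omega_l$ over all moves. From now on $R,u,H$ again belong to the initial state. We claim that the inner products in \eqref{movea} add up to at most $\langle y,\hat R-R\rangle$. If $\hat R_l\ge R_l$, all increments of the $l$-th residual are nonnegative, they sum to $\hat R_l-R_l$, and each is multiplied by a number at most $y_l$. If $\hat R_l<R_l$, the residual reaches $\hat R_l$ in the first round and stays there. The $l$-th entry of $u$ then never increases again, so the only increment is multiplied by exactly $y_l$. This proves the claim, and \eqref{movea} and \eqref{moveb} yield
\begin{equation}\label{total}
\hat H-H\le\langle y,\hat R-R\rangle-\frac1{4q}\sum_lV_l .
\end{equation}

It remains to bound $B^\top(y-u)$. By regularity and \eqref{growth}, the matrix $\sum_l\max\{z_l,z_l'\}^qa_la_l^\top$ has norm at most $258$ in every move. Since $z^{q-1}\le2z^q+2^{1-q}$ for $z\ge0$, we get $\|\sum_l\omega_la_la_l^\top\|_2\le518$. Hence
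$$\Big\|\sum_l\Omega_la_la_l^\top\Big\|_2\le518(2q^2+2)\le2^{11}q^2 .$$
The number $y_l$ is the value of the $l$-th entry of $u$ after one of the moves. By the Cauchy--Schwarz inequality, $|y_l-u_l|\le\sqrt{\Omega_lV_l}$. For a unit vector $e$, it follows that
$$\langle e,B^\top(y-u)\rangle^2\le\Big(\sum_l\Omega_l(a_l^\top e)^2\Big)\sum_lV_l\le2^{11}q^2\sum_lV_l .$$
Thus $\frac1{4q}\sum_lV_l\ge2^{-13}q^{-3}\|B^\top(y-u)\|_2^2$. Inserting this into \eqref{total} completes the proof.
\end{proof}

We can now show that one cycle reduces $\rho$ at the accelerated rate.

\begin{theorem}\label{thm:cycle}
Suppose that \eqref{lf} is consistent. The output of Algorithm \ref{alg:cycle} always satisfies $\rho(x^{\rm out})\le U$. With probability at least $7/8$,
$$U\le\frac{2^{20}q^3}{tN^2}\,d(x^{\rm in})^2 .$$
\end{theorem}
\begin{proof}
Let $\bar r$ be the sum of the vectors $r(x)$ over the snapshots taken so far. Since $r$ is affine, \eqref{reach} shows that in each iteration the stored residuals and the targets are
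\begin{equation}\label{Rs}
R=(\bar r)_+,\qquad\hat R=(\bar r+r(x))_+ .
\end{equation}
At the end $R=N(r(x^{\rm out}))_+$. Lemma \ref{lem:cert} gives $\rho_{\I_i}(x^{\rm out})\le2\gamma^{(i)}/N^2$, which proves the first assertion.

For the second, imagine that in each iteration Algorithm \ref{alg:update} is applied to copies of all $t$ states before the random choices in Steps 3 and 4 are made. Unused results are discarded, so the distribution of the iterates does not change. Let $y^{(i)}$ and $\hat H^{(i)}$ be the outputs and final potentials of these calls. Put $\bar x=P_S(x^{\rm in})$ and
$$\Phi=\|v-\bar x\|_2^2+2\alpha t\sum_ip_iH^{(i)} .$$
Then $\Phi\ge0$, and initially $\Phi=d(x^{\rm in})^2$.

Consider an iteration whose $t$ calls are regular. Let $\E'$ denote expectation over the choices in Steps 3 and 4 only, and let a superscript $+$ mark values after the iteration. If $y_l>0$, then $\hat R_l>0$ by \eqref{reach}, and so $\hat R_l-R_l\le r_l(x)\le a_l^\top(x-\bar x)$ by \eqref{Rs} and \eqref{valid}. With $\Delta_i=B_i^\top(y^{(i)}-u^{(i)})$, Lemma \ref{lem:energy} therefore gives
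\begin{equation}\label{Hstep}
\hat H^{(i)}-H^{(i)}\le\langle B_i^\top y^{(i)},x-\bar x\rangle-\frac\alpha2\|\Delta_i\|_2^2 .
\end{equation}
From $v=x+\alpha g$ and $v^+=x-\alpha\Delta_i$ we get
$$\|v^+-\bar x\|_2^2=\|v-\bar x\|_2^2-\alpha^2\|g\|_2^2-2\alpha\langle g+\Delta_i,x-\bar x\rangle+\alpha^2\|\Delta_i\|_2^2 .$$
Since $g+\sum_ip_i\Delta_i=\sum_ip_iB_i^\top y^{(i)}$, averaging over $i$ and using \eqref{Hstep} yields
$$\E'\|v^+-\bar x\|_2^2\le\|v-\bar x\|_2^2-2\alpha\sum_ip_i\big(\hat H^{(i)}-H^{(i)}\big).$$
A snapshot has probability $1/t$, so the second term of $\Phi$ changes on average by $2\alpha\sum_ip_i(\hat H^{(i)}-H^{(i)})$. Hence $\E'\Phi^+\le\Phi$.

Let $Z$ equal $\Phi$ as long as all calls have been regular, and let $Z=0$ afterwards. Keep $Z$ constant once the cycle has ended, which happens almost surely. We have shown that $Z$ is a nonnegative supermartingale. By Fatou's lemma and Markov's inequality, its final value exceeds $16d(x^{\rm in})^2$ with probability at most $1/16$.

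As long as all calls have been regular, every stored state has $\|M\|_2\le128$. By Lemma \ref{lem:regular}, the next iteration then contains an irregular call with probability at most $tm2^{-q-1}$. The expected number of iterations is $tN$. So the probability that any call is irregular is at most $t^2mN2^{-q-1}\le1/32$.

Outside these two events, the final value of $\Phi$ is at most $16d(x^{\rm in})^2$, and
$$U\le\frac{32}{N^2}\sum_ip_iH^{(i)}\le\frac{16\,\Phi}{\alpha tN^2}\le\frac{2^{20}q^3}{tN^2}\,d(x^{\rm in})^2 .\qedhere$$
\end{proof}

Combining Theorem \ref{thm:cycle} with \eqref{kappa} gives the main result.

\begin{theorem}\label{thm:main}
Suppose that \eqref{lf} is consistent. Let $\kappa$ be defined by \eqref{kappa}, and put $\ell=\log_2(2m\kappa)$. For every partition and every $x^0$, the iterates of the ATABP method satisfy, with probability one,
$$\|x^k-P_S(x^k)\|_2^2\le m\kappa\,2^{-k}\,\|x^0-P_S(x^0)\|_2^2 .$$
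Given the past, the expected number of block products used to pass from $x^k$ to $x^{k+1}$ is at most $C(t+\sqrt{t\kappa})\,\ell^{11/2}$, where $C$ is an absolute constant. In particular, for $0<\varepsilon<1$, the method reaches $d(x^k)\le\varepsilon d(x^0)$ after an expected number
$$O\Big((t+\sqrt{t\kappa})\,\ell^{11/2}\log\frac{2m\kappa}{\varepsilon}\Big)$$
of block products.
\end{theorem}
\begin{proof}
Admissible weights are at most $1$, and $(r_l(x))_+\le d(x)$. Hence $\rho(x^0)\le U_0\le md(x^0)^2$. For $k\ge1$, Theorem \ref{thm:cycle} gives $\rho(x^k)\le U_k$. Therefore
$$d(x^k)^2\le\kappa U_k\le\kappa2^{-k}U_0\le m\kappa2^{-k}d(x^0)^2 .$$

By the first of these inequalities and Theorem \ref{thm:cycle}, a cycle started at $x^k$ is accepted with probability at least $7/8$ whenever
\begin{equation}\label{long}
N^2\ge2^{21}q^3\kappa/t .
\end{equation}
Let $N_0$ be the least power of two with $N_0\ge2^{18}(1+\ell^{3/2}\sqrt{\kappa/t})$. For $N=N_0$, \eqref{param} gives
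$$q\le25+3\log_2m+\tfrac12\log_2\kappa+\tfrac32\log_2\ell\le30\ell .$$
Since $30^3<2^{15}$, condition \eqref{long} holds for $N_0$. Doubling $N$ adds $1$ to $q$, and thus multiplies $q$ by at most $5/4$. Hence \eqref{long} holds for all $N=2^jN_0$ with $j\ge0$, and each doubling multiplies $tNq^4$ by less than $5$.

A cycle costs $O(tNq^4)$ block products in expectation. The cycles with $N\le N_0$ thus cost $O(tN_0\ell^4)$ in total. The cycle with $N=2^jN_0$ is run with probability at most $8^{-j}$, and its expected cost is $O(5^jtN_0\ell^4)$. Summing over $j$ gives $O(tN_0\ell^4)=O((t+\sqrt{t\kappa})\ell^{11/2})$. The last assertion follows by taking $k=\lceil\log_2(m\kappa/\varepsilon^2)\rceil$.
\end{proof}

\begin{remark}
By Lemma \ref{lem:compare}, one halving takes $\widetilde O(1+\min\{\sqrt{Q/t},\sqrt{\kappa_*}\})$ passes, in place of the $O(Q)$ passes in \eqref{grabp}. The particular probabilities \eqref{prob} were used only for the upper bounds in that lemma. Theorems \ref{thm:cycle} and \ref{thm:main} hold for any positive probabilities $p_i$, with $\rho$ and $\kappa$ defined accordingly.
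\end{remark}

\section{Examples and a lower bound}\label{sec:ex}

\subsection{Products of polygons}\label{sec:poly}
Let $n$ be even, and split $\R^n$ into $n/2$ orthogonal planes. In each plane, impose the $2n$ inequalities with unit normals that describe a regular $2n$-gon. Then $m=n^2$, and $S$ is the product of the polygons.

For a point outside one polygon, the vector from its projection to the point makes an angle at most $\pi/4$ with the normal of an active side. The violation of that side is thus at least $1/\sqrt2$ times the distance. Choose one such side in each plane where the point lies outside. The chosen normals are orthonormal, so each can be given weight $1$. It follows that $\kappa_*\le2$, and $\kappa\le4t$ for every partition.

Now let $D$ be any positive diagonal matrix, with least entry $D_{\min}$. A point just outside the midpoint of a side violates that side alone, so $L_D\ge1/D_{\min}$. Moreover,
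$$\sum_i\|(DA)_{\I_i,:}\|_2\ge\|DA\|_2\ge\frac{\|DA\|_F}{\sqrt n}\ge D_{\min}\sqrt n .$$
Violating one side in each plane by the same small amount shows that $L_\infty\ge\sqrt{n/2}$. For a fixed number of blocks, the guarantees per halving therefore compare as follows, however the rows are scaled.
\begin{center}
\begin{tabular}{ll}
\hline
Guarantee & Order of the bound\\
\hline
GRABP \cite{ZLX} & at least $n$\\
Accelerated least-squares bounds \cite{NNG,LZ,Kat,AQRY} & at least $n^{1/2}$\\
Smoothing \cite{Nes,SP} & at least $n^{1/2}$\\
Low-rank models \cite{KOS} & at least $n^{1/3}$\\
Theorem \ref{thm:main} & $\log^{11/2}n$\\
\hline
\end{tabular}
\end{center}

\subsection{Redundant rows and linear equations}
Appending inequalities that hold on all of $S$ leaves $d$ unchanged and can only increase $\rho_{[m]}$. It therefore never increases $\kappa_*$. The bound of $\widetilde O(\sqrt{\kappa_*})$ passes is affected only through its logarithmic factors, even if the new rows are chosen adversarially. The constant $Q$ has no such property.

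A consistent system $Gx=f$ can be written as $Gx\le f$, $-Gx\le-f$. Let $W\ge0$ be diagonal with $G^\top WG$ nonsingular. Give the violated copy of equation $l$ the weight $W_{ll}\|G_{l,:}\|_2^2/\|G^\top WG\|_2$, and give the other copy weight zero. This shows that $\kappa_*$ is at most the condition number of $G^\top WG$. The system is thus solved with $\widetilde O(\kappa_{\rm opt}^{1/2})$ passes per halving, whereas first computing a scaling as in \cite{JLM} takes $\widetilde O(\kappa_{\rm opt}^{3/2})$ passes.

\subsection{A lower bound}
Consider methods that examine the residual of one block at one point at a time. We require that every examined point, and the output, lie in $x^0$ plus the span of the rows found violated in earlier examinations. All other computation is free. This class contains GRABP, and by \eqref{reach} it contains ATABP. The following argument adapts the chain construction used for finite sums in \cite{LZ}.

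\begin{theorem}
Let $t,k\ge1$ be integers and let $\bar\kappa\ge16t$. There is a consistent system with $t$ blocks and $\kappa\le\bar\kappa$ such that, after $k$ examinations, the output $x$ of every method in this class started at $x^0=0$ satisfies
$$d(x)^2\ge\frac12\exp\Big(-\frac{8k}{\sqrt{t\bar\kappa}}\Big)d(x^0)^2 .$$
\end{theorem}
\begin{proof}
Put $\beta=1-2\sqrt{t/\bar\kappa}\in[\frac12,1)$. Each block acts on its own $2k$ variables and reads
$$x_1\ge1,\qquad x_j\ge\beta x_{j-1}\quad(2\le j\le2k).$$
Its matrix $G$ satisfies $\|G\|_2\le2$ and $\|G^{-1}\|_2\le1/(1-\beta)$, so $L\le1/(1-\beta)$. Here $p_i=1/t$, and the weights $\|A_{l,:}\|_2^2/4$ give $\kappa\le4tL^2\le\bar\kappa$.

Every feasible point has $x_j\ge\beta^{j-1}$ in each block, and the point with equality throughout is feasible. Suppose that the rows of a block found violated so far are among its first $j$ rows. Then its coordinates beyond the $j$-th vanish, and no row beyond the $(j+1)$-st can be violated. So if block $i$ is examined $k_i$ times, its coordinates beyond the $k_i$-th vanish in the output. Using $k_i\le k$, $\sum_ik_i=k$ and convexity, we get
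$$\frac{d(x)^2}{d(x^0)^2}\ge\frac1t\sum_{i=1}^t\frac{\beta^{2k_i}-\beta^{4k}}{1-\beta^{4k}}\ge\frac1{2t}\sum_{i=1}^t\beta^{2k_i}\ge\frac12\beta^{2k/t}.$$
Finally, $\beta\ge e^{-2(1-\beta)}$ for $\beta\in[\frac12,1)$.
\end{proof}

Within this class, the term $\sqrt{t\kappa}\log(1/\varepsilon)$ in Theorem \ref{thm:main} is therefore unavoidable.

\subsection{Remarks about the cost model}
The gain is in the number of block products. This is the relevant cost when a block is processed in parallel or is available through a fast multiplication routine. For $t=m$ there is nothing to reweight, and Theorem \ref{thm:main} recovers the known accelerated rate with extra logarithmic factors. We claim no saving in serial arithmetic over accelerated single-row methods for explicitly stored matrices.

Two bounds of Section \ref{sec:acc} are not implied by Theorem \ref{thm:main}. The bound $t+L\sum_i\|A_{\I_i,:}\|_2$ can be smaller when the block norms are very unequal. The bound $tL_\infty^{2/3}$, which uses more than linear memory, can also be smaller. Section \ref{sec:poly} shows that both can be polynomially larger.

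\section{Conclusions}\label{sec:end}
Average block projections can be accelerated while competing with the best row weights at every point. This replaces the cost $O(tQ)$ per halving in the convergence theorems for GRABP by $\widetilde O(t+\sqrt{t\kappa})$, with no additional hypothesis. The constant $\kappa$ is at most $2Q$, and it can stay bounded on systems where no fixed scaling of the rows keeps $Q$ bounded.

The result is theoretical. Its constants and logarithmic factors are large and have not been optimized, and no numerical experiments are reported. It remains open how far these factors can be reduced, and whether a similar threshold rule can adapt to the best scaling of the columns as well.

\end{document}
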